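# Beyond Composition: Optimal Backdoor Certificates from Privacy Profiles and Prediction Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing can certify robustness to backdoor attacks by randomizing both training and inference. The certificate of Saxena et al. composes the privacy profiles of these two stages, and it is tight given the two largest class probabilities. Composition, however, discards the fact that an attack reweights models and test noise independently. By retaining this fact, we obtain a stronger certificate for the same classifier, threat model and profiles. It reads the table of labels that sampled models assign to shared noisy inputs, and it is optimal among all certificates that read such a table. We give a finite-sample version and algorithms to evaluate it. For a privately trained linear classifier in dimension $d$, it certifies every truly safe attack budget with $d^{1+o(1)}$ trained models. Every certificate based on class probabilities needs $e^{\Omega(d)}$ models, however the noise is tuned.

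## 1 Introduction

A backdoor adversary poisons the training set and then places a trigger on the test input. Randomized smoothing [1, 2] defends against both steps by taking a majority vote over randomly trained models and randomly perturbed inputs. Saxena, Schuchardt, Scholten and Günnemann [3] gave a general way to certify this vote. They compose the privacy profiles of the two randomized stages and compare the result with the probabilities of the two leading classes.

Their condition cannot be improved if these two probabilities are all that is known. Yet the trained models reveal more. Consider two ensembles that are each correct with probability $0.9$. In the first, all models fail on the same tenth of the noisy inputs. In the second, each noisy input fools a different tenth of the models. A trigger only changes which noisy inputs are likely, so it can defeat the first ensemble but not the second. The class probabilities are identical, but the difference is visible once the models are evaluated on shared noise. This leads us to ask:

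> *What is the strongest backdoor certificate that privacy profiles and observed predictions can support, and how many trained models does it need?*

**Contributions.** We identify this certificate as the value of a bilinear program (Theorem 4.1). It contains the main theorem of [3] as a special case and is never weaker. With Gaussian test noise, its bound is strictly larger than any nontrivial bound from [3] as soon as the errors of different models are not nested. We estimate it soundly from finitely many models (Theorem 4.2). For Gaussian stages with normalized attack sizes $\mu_T$ and $\mu_I$, the leading exponent of the number of models drops from $(\mu_T^2+\mu_I^2)/2$ to the optimal $\mu_T^2/2$ (Proposition 4.3). Finally, we prove an exponential separation for private linear classifiers, which also holds for a polynomial-time version of the certificate (Theorem 6.1).

## 2 Related Work

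**Certification Against Backdoor Attacks.** Early joint certificates treat particular discrete mechanisms [4, 5]. The closest work is [3], which builds on the $f$-DP view of smoothing [6, 7]. Rose and Oprea [8] subsequently covered further threat models with the divergence framework of Dvijotham et al. [9]. All of these certificates see the classifier only through class probabilities, and our lower bounds apply to every certificate of that kind.

**Certification with Additional Information.** Kumar et al. [10] use the distribution of a soft score under Gaussian noise. Our Lemma A.1 is the same rearrangement argument for a general profile. PECAN [11] aggregates evasion certificates of individual models. Section 6 shows that treating the stages one after the other does not give our gains. Other methods use gradients or several noise distributions [12, 13]. They need explicit densities, whereas our certificate needs only privacy profiles.

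**Product Ambiguity Sets and Sampling.** Minimizing over products of uncertain marginals is known as strong independence in the theory of imprecise probability [14]. Estimating a dense quadratic program from a random submatrix goes back at least to [15], and optimal rates were obtained recently [16, 17]. We need an asymmetric bound: the number of rows should be nearly linear in the largest row weight and only logarithmic in the largest column weight. The proof uses a covering argument of Zhang [18]. One of our algorithms adapts the sampling idea of Lipton, Markakis and Mehta [19].

## 3 Background and Preliminaries

**Smoothed Training–Inference Procedure.** An input is a pair $X=(X_{\rm train},x_{\rm test})$. The mechanism $\mathcal M(X)=\mathcal M_T(X)\otimes\mathcal M_I(X)$ independently draws a model $W$ and a noisy test input $Z$. The joint examples of [3] and the mechanism of [8] have this form. We write $P_T,P_I$ for the two laws at the clean input, and take expectations under them. All spaces are standard Borel. Each stage also outputs an independent uniform seed, which has no effect on privacy.

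A base classifier consists of functions $\phi_c(w,z)\in\{0,1\}$, $c=1,\dots,C$, that sum to one. A label $c_1$ is *robust* if it is the unique most likely class under $\mathcal M(X')$ for every admissible attack $X'$. As in [3], the threat model is a union of nonempty relations $\approx_1,\dots,\approx_N$.

**Privacy Profiles and Curves.** Let $H_t(P\|Q)=\sup_B\{P(B)-tQ(B)\}$. For each stage $S\in\{T,I\}$ we are given a profile $\delta_i^S:\mathbb R\to[0,1]$ such that
$$H_{e^\varepsilon}(\mathcal M_S(X)\|\mathcal M_S(X'))\le\delta_i^S(\varepsilon)\quad\text{for all }\varepsilon\text{ and all }X\approx_iX'.$$
The profiles of $\approx_i$ are *attained* if one $X'$ gives equality for both stages and all $\varepsilon$. A profile $\delta$ defines
$$\ell(p)=\sup_{\varepsilon\in\mathbb R}e^{-\varepsilon}(p-\delta(\varepsilon)),\qquad p\in[0,1].\tag{1}$$
Since $\delta(\varepsilon)\ge(1-e^\varepsilon)_+$, this function is continuous and convex with $0\le\ell(p)\le p$. We call any such function a *curve*. Throughout, $U$ and $U'$ are uniform on $(0,1)$.

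**Gaussian Stages.** We say that the stages are *Gaussian* if each adds isotropic Gaussian noise to a statistic, attacks move these statistics by at most $\mu_T$ and $\mu_I$ standard deviations, and some attack reaches both limits. Then $\ell^S(p)=\Phi(\Phi^{-1}(p)-\mu_S)$, and $\log(\ell^S)'(U)\sim\mathcal N(-\mu_S^2/2,\mu_S^2)$.

**The Composed Certificate.** For independent $U,U'$, put
$$L_i=(\ell_i^T)'(U)\,(\ell_i^I)'(U'),\qquad\delta_i^\otimes(\varepsilon)=\mathbb E(1-e^\varepsilon L_i)_+,$$
and let $\ell_i^\otimes$ be the curve of $\delta_i^\otimes$. No composition of dominating pairs for the two profiles gives a smaller profile (Lemma A.2). Suppose that $p_1\le\mathbb E\phi_{c_1}$ and $p_2\ge\max_{c\ne c_1}\mathbb E\phi_c$. With this best composition, Theorem 4.1 of [3] certifies $c_1$ if
$$S_i:=\ell_i^\otimes(p_1)+\ell_i^\otimes(1-p_2)>1\quad\text{for all }i.\tag{2}$$

**Prediction Tables.** Draw independent $W_1,W_2,\ldots\sim P_T$ and $Z_1,Z_2,\ldots\sim P_I$. Entry $(j,k)$ of the *prediction table* is the label predicted at $(W_j,Z_k)$. A *table procedure* knows the profiles, reads finitely many entries, possibly adaptively, and either certifies $c_1$ or abstains. It is *$\alpha$-sound* if it certifies with probability at most $\alpha$ for every base classifier under which $c_1$ is not robust.

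A table procedure is *probability-based* if it computes bounds on the class probabilities that are valid with probability $1-\alpha$ for every base classifier, and certifies only when $c_1$ is robust for all base classifiers obeying these bounds. Checking (2) with confidence bounds is an example.

## 4 Randomized Smoothing from the Product Perspective

Every attack has a likelihood ratio of the form $a(w)b(z)$. Condition (2) protects against all likelihood ratios with the composed profile, including those that do not factor. We optimize over products only.

**Basic Setup.** For a curve $\ell$ and a distribution $P$, define the admissible weights
$$\mathcal A(\ell,P)=\{a\ge0:\ \mathbb E_Pa\le1,\ \ \mathbb E_P[a\mathbf 1_B]\ge\ell(P(B))\text{ for all }B\}.$$
Fix a label $c_1$. For $c\ne c_1$, let $\psi_c=(1+\phi_{c_1}-\phi_c)/2$ and
$$V_{i,c}=\inf_{a\in\mathcal A(\ell_i^T,P_T)}\ \inf_{b\in\mathcal A(\ell_i^I,P_I)}\mathbb E[a(W)\,b(Z)\,\psi_c(W,Z)],\qquad V=\min_{i,c}V_{i,c}.\tag{3}$$
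Let $\kappa$ be the probability that $(\phi_{c_1}(W_j,Z_k))_{j,k\le2}$ is the identity matrix.

**Theorem 4.1.**

1. *(Soundness) If $V>1/2$, then $c_1$ is robust.*
2. *(Improvement) For all $i$ and $c$, we have $2V_{i,c}\ge S_i$. The inequality is strict if $\kappa>0$, $\ell_i^\otimes(p_1)>0$, and $L_i$ has no atom in $(0,\infty)$.*
3. *(Optimality) Suppose that $V_{i,c}<1/2$ and the profiles of $\approx_i$ are attained. Then some base classifier for the same mechanism has an identically distributed prediction table, yet $c_1$ is not robust for it. Hence every $\alpha$-sound table procedure certifies with probability at most $\alpha$.*

The condition on atoms holds whenever the test noise is Gaussian and the trigger radius is positive. The condition $\kappa>0$ says that two models can each fail where the other succeeds. All proofs are in the appendices.

**Connection to the Composed Certificate.** Any mechanism can be regarded as a first stage followed by a trivial second stage. Lemma A.1 then gives $2V_{i,c}=\ell_i^T(\mathbb E\phi_{c_1})+\ell_i^T(1-\mathbb E\phi_c)$. Thus part 1 recovers Theorem 4.1 of [3] in full generality, including inference noise that depends on the model.

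**Certification from Finitely Many Models.** Fix $c_1$ in advance, for instance from a pilot sample, and draw a table with $n$ rows and $m$ columns. Choose caps $K_T,K_I\ge1$ and define
$$\bar\ell_i^S(p)=\int_0^p\min\{(\ell_i^S)',K_S\},\qquad\tau_S=\max_i\mathbb E\big((\ell_i^S)'(U)-K_S\big)_+ .$$
Let $\widehat V_{i,c}$ and $\widehat V$ be the values (3) for the capped curves $\bar\ell_i^S$ and the uniform distributions on the rows and columns. The procedure certifies when
$$\underline V:=\widehat V-2\sqrt{\frac{K_T\log(2e/\alpha)}n}-2\sqrt{\frac{K_I\log(2e/\alpha)}m}>\frac12.\tag{4}$$

**Theorem 4.2.** *We have $\Pr[\underline V>V]\le\alpha$, so the procedure is $\alpha$-sound. Moreover, for an absolute constant $c_0$, with probability at least $1-\alpha$,*
$$\underline V\ge V-\tau_T-\tau_I-c_0\sqrt{\frac{K_T\log(2NCK_I/\alpha)\log^3(2n)}n}-c_0\sqrt{\frac{K_I\log(2NCK_T/\alpha)\log^3(2m)}m}.$$

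Letting the caps and then the table grow, the procedure certifies with probability at least $1-\alpha$ whenever $V>1/2$. For attained profiles, $V=1/2$ is therefore the exact threshold for certification from prediction tables.

**How Many Models Are Needed?** Each row costs a training run, while columns cost only forward passes. In Theorem 4.2, the inference cap enters the row error only through a logarithm. For Gaussian stages, the choice
$$K_S=\exp\big(\mu_S^2/2+\mu_S\sqrt{2\log(1/\eta)}\big)\tag{5}$$
gives $\tau_S\le\Phi(-\sqrt{2\log(1/\eta)})\le\eta/2$. For fixed $\eta,\alpha,C$ and enough columns, every instance with $V\ge1/2+2\eta$ is therefore certified with
$$n\le(1+\mu_I)^3\,e^{\mu_T^2/2+O(1+\mu_T)}$$
models. The leading exponent is optimal, and class probabilities cannot achieve it.

**Proposition 4.3.** *Consider Gaussian stages and $\alpha<1/2$. Suppose that a table procedure uses $n$ rows and any number of columns, and certifies some base classifier with probability at least $1/2$.*

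1. *If it is $\alpha$-sound, then $n\ge\log\frac1{2\alpha}\cdot e^{\mu_T^2/2}$.*
2. *If it is probability-based, then $n\ge\log\frac1{2\alpha}\cdot e^{(\mu_T^2+\mu_I^2)/2}$.*

## 5 Certifying Training–Test Procedures

To apply the certificate, one computes the profile of each stage, fills the table, and bounds $\widehat V$ from below. Any lower bound may replace $\widehat V$ in (4). If one side's weights are fixed, the best weights for the other side are found by sorting (Lemma A.1). We give two ways to handle the joint minimization.

Fix $i$ and $c$. Let $\omega_S$ and $\chi_S^2$ be the mean and variance of $(\bar\ell_i^S)'(U)$. Define $V^{(2)}$ as in (3), but over all real-valued weights with mean $\omega_S$ and variance at most $\chi_S^2$. Let $\widehat V^{(2)}$ be its value on the table.

**Proposition 5.1.**

1. *For every integer $k\ge1$, a lower bound on $\widehat V_{i,c}$ with error at most $\sqrt{\log(K_I+1)/(2k)}$ can be computed in $n^k\,\mathrm{poly}(n,m,k)$ operations.*
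2. *We have $\widehat V^{(2)}\le\widehat V_{i,c}$, and $\widehat V^{(2)}$ can be approximated from below to any accuracy in polynomial time. Furthermore,*
$$\mathbb E\big(V^{(2)}-\widehat V^{(2)}\big)_+\le2\sqrt{K_TK_I}\,(n^{-1/4}+m^{-1/4}).$$

**Example 1: DP-SGD with Gaussian Test Noise.** *(a) Threat model:* the adversary makes up to $R$ additions or removals and uses a trigger of norm at most $\rho>0$. *(b) Profiles:* following [3], split the relation by the numbers of additions and removals, and compose the dominating pairs of [20, Theorem 3.8] over the training iterations. The inference curve is Gaussian. *(c) Certificate:* whenever $\kappa>0$ and $\ell_i^\otimes(p_1)>0$, Theorem 4.1 strictly improves the bound in [3, Example 2], with no change to training.

**Example 2: Deep Partition Aggregation with Any Test Noise.** *(a) Threat model:* at most $R$ of the $n$ partitions [21] are corrupted. *(b) Profiles:* $P_T$ is uniform on the partitions, and $\ell^T(p)=(p-R/n)_+$ [3]. *(c) Certificate:* all rows are available, and Lemma A.1 gives
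$$V=\min_{c\ne c_1}\ \min_{|J|=R}\ \int_0^1\ell^I\Big(\Pr\Big[\frac1n\sum_{j\notin J}\psi_c(j,Z)>y\Big]\Big)\,dy.$$
This strengthens the certificate obtained from [3, Theorem 5.1].

## 6 Analytical Evaluation

We compare the certificates on a model whose true robustness is known. Records $(x_j,y_j)$ satisfy $x_j\in\mathbb R^d$, $\|x_j\|\le1$ and $y_j=\pm1$. With $\theta=\sum_jy_jx_j$, training returns $W\sim\mathcal N(\theta,\sigma_T^2I)$. This is one full-batch step of DP-SGD on the linear loss. Inference draws $Z\sim\mathcal N(x,\sigma_I^2I)$ and predicts $\operatorname{sign}\langle W,Z\rangle$.

The adversary adds or removes up to $R\ge1$ records and moves $x$ by at most $\rho>0$. The stages are Gaussian with $\mu_T=R/\sigma_T$ and $\mu_I=\rho/\sigma_I$. Let $c_1=+1$ and
$$M(R,\rho)=\min_{\|s\|\le R,\ \|t\|\le\rho}\langle\theta+s,x+t\rangle,\qquad\beta=\frac{\langle\theta,x\rangle}{R\rho}.$$
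We fix $\|\theta\|$, $\|x\|$, $\langle\theta,x\rangle$, $R$, $\rho$ and $\alpha<1/2$, and let $d\ge4$ grow. Then $M=M(R,\rho)$ does not depend on $d$.

**Theorem 6.1.** *The label $c_1$ is robust if and only if $M>0$. In that case the following hold.*

1. *For any fixed $\sigma_T,\sigma_I$, we have $\sqrt{2\pi d}\,(V-\frac12)\to M/(\sigma_T\sigma_I)$. For large $d$, procedure (4) certifies with probability at least $1-\alpha$ using $n=m=d^{1+o(1)}$.*
2. *For sufficiently large fixed $\sigma_T,\sigma_I$, the procedure based on $\widehat V^{(2)}$ does so with $n=m=d^{2+o(1)}$, in time polynomial in $d$.*
3. *For any fixed $\sigma_T,\sigma_I$ and large $d$, condition (2) fails even with exact probabilities, because it requires $\sqrt{\mu_T^2+\mu_I^2}=O(d^{-1/2})$.*
4. *For all $\sigma_T,\sigma_I>0$, even depending on $d$, every probability-based procedure that certifies with probability at least $1/2$ uses*
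$$n\ge\log\frac1{2\alpha}\cdot\exp\Big(\frac{d-4\beta}{4\beta^2}\Big).$$

**Why Not Certify Each Model Separately?** One could compute the worst-case score of each model and then certify this soft score against poisoning, in the manner of [10]. This lets $b$ depend on $w$ in (3), so it gives a lower bound on $V$. Here that bound is at most
$$\mathbb E\,\Phi\Big(\frac{\langle W,x\rangle}{\sigma_I\|W\|}-\mu_I\Big)\longrightarrow\Phi(-\mu_I)<\frac12$$
for fixed noise scales. The opposite order fails symmetrically. The gain requires both that all models face the same trigger and that all noise samples face the same poisoning.

## 7 Conclusion

Composition is tight for privacy, but it loses information that matters for backdoor certification. Keeping the training and inference profiles separate gives the optimal certificate for prediction tables. It can enlarge the certified region by an unbounded factor and reduce the number of trained models exponentially.

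**Limitations.** Optimality is relative to profiles and labels, so it does not cover methods that inspect weights or noise values. There is no gain without inference-time randomization. The table costs $nm$ forward passes, and the polynomial-time relaxation can be loose. For small tables, the correction in (4) may outweigh the gain, in which case one can run (2) and (4) at level $\alpha/2$ each. We have not run experiments.

## A Auxiliary Lemmas

These lemmas are used in Appendix B and proved in Appendix C. For $W\sim P$, a curve $\ell$ and a measurable $h$ with values in $[0,1]$, define the Choquet integral
$$F_\ell(h)=\int_0^1\ell(P(h>y))\,dy.$$
Let $F_{\ell,n}(h)$ be its value under the empirical distribution of $n$ independent samples. A weight is *canonical* if it equals $\mathbb E[\ell'(U)\mid W]$ for some coupling of $U$ and $W$. The symbol $\lesssim$ hides absolute constants.

**Lemma A.1.** *Every canonical weight $a$ lies in $\mathcal A(\ell,P)$, has mean $\ell(1)$, and satisfies $\mathbb Ef(a)\le\mathbb Ef(\ell'(U))$ for convex $f$. Moreover, $\min_{a\in\mathcal A(\ell,P)}\mathbb E[ah]=F_\ell(h)$, and a canonical weight attains the minimum.*

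By optimizing one side and then the other, we may therefore restrict (3) to canonical weights.

**Lemma A.2.** *If $\ell$ is the curve of $\delta$, then a function $a\ge0$ with $\mathbb Ea\le1$ lies in $\mathcal A(\ell,P)$ if and only if $\mathbb E(1-e^\varepsilon a)_+\le\delta(\varepsilon)$ for all $\varepsilon$. If $H_{e^\varepsilon}(P_1\|Q_1)\ge\delta_i^T(\varepsilon)$ and $H_{e^\varepsilon}(P_2\|Q_2)\ge\delta_i^I(\varepsilon)$ for all $\varepsilon$, then $H_{e^\varepsilon}(P_1\otimes P_2\|Q_1\otimes Q_2)\ge\delta_i^\otimes(\varepsilon)$.*

**Lemma A.3.** *For a $K$-Lipschitz curve $\ell$, a fixed $h$ and $q\ge1$,*
$$\Pr\big[F_{\ell,n}(h)-F_\ell(h)>2\sqrt{Kq/n}\big]\le e^{1-q}.$$

**Lemma A.4.** *Let $\psi$ take values in $[0,1]$. Let $h_b(w)=\mathbb E[b(Z)\psi(w,Z)]$, where $b$ ranges over the functions with $0\le b\le K'$ and a given mean $\omega\le1$. Put $D=\log(K'+1)$. For a $K$-Lipschitz curve $\ell$ and $q\ge1$, with probability at least $1-e^{-q}$,*
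$$\sup_b\big(F_\ell(h_b)-F_{\ell,n}(h_b)\big)\lesssim\sqrt{K(D+q)\log^3(2n)/n}.$$

**Lemma A.5.** *Let $A\sim\mathcal N(u,I_d)$ and $B\sim\mathcal N(v,I_d)$ be independent, with $\|u\|$ and $\|v\|$ fixed. Let $\lambda_d=\mathbb E|\vartheta_1|\sim\sqrt{2/(\pi d)}$, where $\vartheta$ is uniform on the unit sphere. Uniformly over square-integrable $a,b$,*
$$\mathbb E[a(A)b(B)\operatorname{sign}\langle A,B\rangle]=\lambda_d\big\langle\mathbb E[aA],\mathbb E[bB]\big\rangle+O(d^{-3/4})\|a\|_2\|b\|_2.$$

## B Proofs of the Main Results

### B.1 Proof of Theorem 4.1

*Soundness.* Let $X\approx_iX'$. Let $a$ and $b$ be the densities of the absolutely continuous parts of $\mathcal M_T(X')$ and $\mathcal M_I(X')$ with respect to $P_T$ and $P_I$. We have $\mathbb E(1-ta)_+=H_t(P_T\|\mathcal M_T(X'))$, so $a$ is admissible by Lemma A.2, and likewise $b$. Since $\psi_c\ge0$,
$$\mathbb E_{\mathcal M(X')}\psi_c\ge\mathbb E[ab\psi_c]\ge V>1/2.$$
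Thus $c_1$ is strictly more likely than every other class under the attack.

*Improvement.* Take canonical $a,b$, realized by independent pairs $(W,U)$ and $(Z,U')$, and write $L=L_i$. Let $\varphi(W,Z)\in\{0,1\}$ have mean $p$. Then $\mathbb E[ab\varphi]=\mathbb E[L\varphi]$. Separating the cases $L<\lambda$ and $L\ge\lambda$ gives, for every $\lambda>0$,
$$\mathbb E[L\varphi]=\big(\lambda p-\mathbb E(\lambda-L)_+\big)+\mathbb E\big[|L-\lambda|\,\mathbf 1\{\varphi\ne\mathbf 1_{L<\lambda}\}\big].\tag{6}$$
By (1), the supremum of the first term over $\lambda$ is $\ell_i^\otimes(p)$. Applying this to $\phi_{c_1}$ and to $1-\phi_c$ yields $2V_{i,c}\ge S_i$.

For strictness, take $\varphi=\phi_{c_1}$. Since $\kappa>0$, we have $p<1$. The first term of (6) is continuous in $\lambda$, vanishes at $0$, tends to $-\infty$, and has a positive supremum. It therefore has a maximizer $\lambda\in(0,\infty)$.

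On two independent rows and two independent columns, the values of $L$ satisfy $L_{11}L_{22}=L_{12}L_{21}$. Hence $(\mathbf 1\{L_{jk}<\lambda\})_{j,k\le2}$ is never the identity matrix. A union bound over the four entries gives $\Pr[\varphi\ne\mathbf 1_{L<\lambda}]\ge\kappa/4$. Since $L$ has no atom at $\lambda$, there is $t>0$ with $\Pr[|L-\lambda|<t]\le\kappa/8$. The last term of (6) is then at least $t\kappa/8$, and $t$ does not depend on $a,b$.

*Optimality.* We use Blackwell's theorem [22]: if $H_t(P'\|Q')\le H_t(P\|Q)$ for all $t>0$, then one Markov kernel maps $P$ to $P'$ and $Q$ to $Q'$.

Let $X'$ attain the profiles, and choose admissible $a,b$ with $\mathbb E[ab\psi_c]<1/2$. Let $Q_a$ be the measure $aP_T$ together with mass $1-\mathbb Ea$ at a new point $\bot$. By Lemma A.2,
$$H_t(P_T\|Q_a)=\mathbb E(1-ta)_+\le H_t(P_T\|\mathcal M_T(X')).$$
So a kernel maps $P_T$ to $P_T$ and $\mathcal M_T(X')$ to $Q_a$. Using the seed, realize it as a measurable map $\pi_T$. Construct $\pi_I$ from $b$ in the same way.

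The new classifier applies $\phi$ to $(\pi_T(w),\pi_I(z))$, and predicts $c$ if either coordinate is $\bot$. Both maps preserve the clean laws, so the law of the table is unchanged. Under $X'$, the new score $\psi_c$ has mean $\mathbb E[ab\psi_c]<1/2$, so $c$ is more likely than $c_1$. ∎

### B.2 Proof of Theorem 4.2

Fix $i,c$ and write $\psi=\psi_c$. Let $F_T,F_I$ be the Choquet integrals for the capped curves, and let $\bar V$ be the value (3) for those curves. We have $0\le\ell_i^S-\bar\ell_i^S\le\tau_S$. Applying Lemma A.1 to one stage at a time gives
$$V_{i,c}-\tau_T-\tau_I\le\bar V\le V_{i,c}.$$

For row weights $\hat a$ that are canonical for the capped curve, put $r_{\hat a}(z)=\frac1n\sum_j\hat a_j\psi(W_j,z)$. Let $\widetilde V$ be the value with sampled rows and the true distribution $P_I$. Lemma A.1 gives
$$\bar V=\inf_bF_T(h_b),\qquad\widetilde V=\inf_bF_{T,n}(h_b)=\inf_{\hat a}F_I(r_{\hat a}),\qquad\widehat V_{i,c}=\inf_{\hat a}F_{I,m}(r_{\hat a}),\tag{7}$$
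where the infima run over canonical weights.

*Soundness.* Take $(i,c)$ with $V_{i,c}=V$, and let $q=\log(2e/\alpha)$. Apply Lemma A.3 to a near-minimizer $b$ for $\bar V$, and let its slack tend to zero. This gives $\widetilde V\le\bar V+2\sqrt{K_Tq/n}$ except with probability $\alpha/2$.

Now condition on the rows. A near-minimizer $\hat a$ for $\widetilde V$ is independent of the columns. The same argument gives $\widehat V_{i,c}\le\widetilde V+2\sqrt{K_Iq/m}$ except with probability $\alpha/2$. Together these imply $\underline V\le V$.

*Lower bound.* Let $q=\log(2NC/\alpha)$. Canonical weights $b$ are bounded by $K_I$ and have a common mean. By (7), Lemma A.4 with $(K,K')=(K_T,K_I)$ bounds $\bar V-\widetilde V$. Conditionally on the rows, the same lemma with the stages exchanged bounds $\widetilde V-\widehat V_{i,c}$. Take a union bound over these $2N(C-1)$ events, and absorb the correction in (4) into $c_0$. ∎

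### B.3 Proof of Proposition 4.3

Let $\mu=\mu_T$ in part 1 and $\mu=\sqrt{\mu_T^2+\mu_I^2}$ in part 2. Put $p=\Phi(\mu)$, and fix $c\ne c_1$ and an attack that reaches both limits. Given the classifier $\phi$, we construct $\phi'$ whose table is distributed as that of $\phi$ with each row independently overwritten by $c$ with probability $1-p$.

In part 1, $\phi'$ predicts $c$ when $W$ lies in the half-space of mass $1-p$ facing the attack. Otherwise it applies $\phi$ to a fresh draw from $P_T$ generated from the seed. The attack gives this half-space mass $1/2$, so $c_1$ is not robust for $\phi'$.

In part 2, the seed selects the overwritten rows. Class $c$ then has probability at least $1-p$. Some classifier with the same class probabilities as $\phi'$ predicts $c$ throughout the half-space of mass $1-p$ that faces the attack in the standardized joint space. For that classifier, $c_1$ is not robust. So the procedure can certify $\phi'$ only when its bounds are invalid.

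In both cases, $\phi'$ is certified with probability at most $\alpha$. With probability $p^n$ no row is overwritten, so $p^n/2\le\alpha$. The claims follow from $\log(1/p)\le2\Phi(-\mu)\le e^{-\mu^2/2}$. ∎

### B.4 Proof of Proposition 5.1

*Part 1.* For each sequence $J$ of $k$ rows, let $r_J$ be $\omega_T$ times the average of those rows of $\psi_c$. Compute a canonical best response $b_J$ to $r_J$, and then the best row weights against $b_J$. Every resulting value is at least $\widehat V_{i,c}$.

Let $(a,b)$ be an optimal canonical pair. We may assume $\omega_T>0$, since otherwise all values are zero. Draw the entries of $J$ independently with probabilities proportional to $a$, so that $\mathbb Er_J=r_a$. With inner products normalized by $m$,
$$\langle b_J,r_a\rangle\le\langle b,r_J\rangle+\langle b_J,r_a-r_J\rangle.$$
The first term has mean $\widehat V_{i,c}$. The mean of the second is unchanged if we replace $b_J$ by the probability density $b_J+1-\omega_I\le K_I+1$. By the Donsker–Varadhan inequality, Jensen's inequality and Hoeffding's lemma, this mean is at most
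$$\inf_{t>0}\Big(\frac{\log(K_I+1)}t+\frac t{8k}\Big)=\sqrt{\frac{\log(K_I+1)}{2k}}.$$
Subtracting this quantity from the smallest computed value proves part 1.

*Part 2.* By Lemma A.1, canonical weights satisfy the mean and variance constraints. Hence $\widehat V^{(2)}\le\widehat V_{i,c}$.

Write $a=\omega_T+\chi_T\sqrt n\,\Pi s$ and $b=\omega_I+\chi_I\sqrt m\,\Pi t$, where $\Pi$ subtracts the mean. The objective is quadratic in $(s,t)$. The constraints are $\|s\|^2\le1$, $\|t\|^2\le1$, and their strictly convex sum. Bienstock [23, Theorem 1.3] treats feasible quadratic programs with a fixed number of quadratic constraints, one of them strictly convex. In time polynomial in the input size and $\log(1/\zeta)$, his algorithm returns a $\zeta$-feasible point whose value is at most the optimum plus $\zeta$. Subtracting $\zeta$ gives a lower bound. Rescaling the point to feasibility shows that its error is $O(\sqrt{K_TK_I}\,\zeta)$.

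For the last claim, minimizing over $a$ gives $\omega_T\mathbb Eh_b-\chi_T\operatorname{sd}(h_b)$. Also $\|b\|_2^2\le K_I$ and $\chi_T^2\le K_T$. The vectors $\Psi_j=\psi_c(W_j,\cdot)-\mathbb E\psi_c(W,\cdot)\in L^2(P_I)$ are independent and have norm at most one. So their average, and the Hilbert–Schmidt deviation of $\frac1n\sum_j\Psi_j\otimes\Psi_j$ from its mean, both have expected norm at most $n^{-1/2}$.

These two quantities control, uniformly in $b$, the error in the empirical mean of $h_b$ and the excess of its empirical variance. Sampling the rows therefore lowers the value by an amount whose positive part has expectation at most
$$\sqrt{K_I}\,n^{-1/2}+\sqrt{K_TK_I}\,n^{-1/4}\le2\sqrt{K_TK_I}\,n^{-1/4}.$$
Condition on the rows and repeat the argument for the columns. ∎

### B.5 Proof of Theorem 6.1

Put $A=W/\sigma_T$, $B=Z/\sigma_I$, $u=\theta/\sigma_T$, $v=x/\sigma_I$, $\xi=\langle u,v\rangle$ and $\mu^2=\mu_T^2+\mu_I^2$. Then
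$$2\langle A,B\rangle=Y_+-Y_-,\qquad Y_\pm=\|A\pm B\|^2/2.$$
The variables $Y_\pm$ are independent noncentral $\chi^2_d$ variables whose noncentralities differ by $2\xi$. This family is strictly stochastically increasing in the noncentrality. So $p:=\mathbb E\phi_{c_1}$ exceeds $1/2$ exactly when $\xi>0$. Every attack shifts $\theta$ by at most $R$, and additions realize every such shift. This proves the characterization of robustness.

Almost surely, $\psi=(1+\operatorname{sign}\langle A,B\rangle)/2$. After averaging out the unused seeds, Lemma A.5 gives
$$\mathbb E[ab\psi]=\tfrac12\mathbb Ea\,\mathbb Eb+\tfrac{\lambda_d}2\langle\mathbb E[aA],\mathbb E[bB]\rangle+O(d^{-3/4})\|a\|_2\|b\|_2.\tag{8}$$

*Part 1.* By Lemma A.1, a canonical $a$ has $\mathbb Ea=1$, $\mathbb Ea^2\le e^{\mu_T^2}$ and $\mathbb E[a\log a]\le\mu_T^2/2$. For $s=\mathbb E[a(A-u)]$, the Donsker–Varadhan inequality gives $\|s\|^2\le\mu_T^2/2+\|s\|^2/2$, so $\|s\|\le\mu_T$. Conversely, every such $s$ is realized by a Gaussian shift, whose density is admissible and obeys the same norm bound. The same holds for $b$, so (8) gives the limit.

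Choose the caps (5) with $\eta=1/d$, so that $K_T,K_I=d^{o(1)}$. For $n=m=\lceil K_TK_I\,d\log^5d\rceil$, all error terms in Theorem 4.2 are $o(d^{-1/2})$.

*Part 2.* Use the same caps. Then $\omega_S\ge1-1/d$. Also $\chi_S^2\le e^{\mu_S^2}-1$, because capping does not increase variance. For a relaxed weight $a$, Bessel's inequality gives $\|\mathbb E[a(A-u)]\|\le\chi_T$, and likewise for $b$. By (8),
$$\liminf_{d\to\infty}\sqrt{2\pi d}\,\big(V^{(2)}-\tfrac12\big)\ge\frac{M(R',\rho')}{\sigma_T\sigma_I},$$
where $R'=\sigma_T(e^{R^2/\sigma_T^2}-1)^{1/2}$ and $\rho'=\sigma_I(e^{\rho^2/\sigma_I^2}-1)^{1/2}$. As the noise scales grow, $(R',\rho')\to(R,\rho)$, so the right side is eventually positive.

Take $n=m=\lceil(K_TK_I\,d\log d)^2\rceil$. The expected error in Proposition 5.1 and the correction in (4) are both $o(d^{-1/2})$. Markov's inequality proves the claim.

*Part 3.* With exact probabilities, condition (2) reads $\mu<\Phi^{-1}(p)$. Setting $a=b=1$ in (8) gives $\Phi^{-1}(p)\sim\xi/\sqrt d$.

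*Part 4.* Since $1/2>\alpha$, the procedure sometimes certifies with valid bounds. So $c_1$ must be robust for the half-space classifier with the same class probabilities, which forces $p>\Phi(\mu)$.

We next bound $p$ from above. The Poisson representation of noncentral chi-squares gives
$$Y_-\sim\chi^2_{d+2J_0},\qquad Y_+\sim\chi^2_{d+2J_0+2J},$$
where $J_0$ and $J$ are independent Poisson variables and $\mathbb EJ=\xi$. For $k\ge d/2$, Taylor's theorem and $(\log\Gamma)''(y)\le1/y+1/y^2\le4/d$ for $y\ge k$ give
$$\mathrm{KL}(\chi^2_{2k}\|\chi^2_{2k+2j})=\log\Gamma(k+j)-\log\Gamma(k)-j(\log\Gamma)'(k)\le2j^2/d.$$
By joint convexity, $\mathrm{KL}(Y_-\|Y_+)\le2(\xi^2+\xi)/d$. Now compare each variable with an independent copy of $Y_-$. Data processing yields
$$-\tfrac12\log\big(4p(1-p)\big)=\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(p)\big)\le2(\xi^2+\xi)/d.$$

The square $[-\mu,\mu]^2$ contains the disc of radius $\mu$, so $4\Phi(\mu)\Phi(-\mu)\le e^{-\mu^2/2}$. Hence the left side exceeds $\mu^2/4$. Substituting $\xi=\beta\mu_T\mu_I\le\beta\mu^2/2$ gives $d/4<\beta^2\mu^2/2+\beta$. Thus $\mu^2/2>(d-4\beta)/(4\beta^2)$, and Proposition 4.3 completes the proof. ∎

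## C Auxiliary Lemmas: Proofs

**Proof of Lemma A.1.** Since $\ell'$ is nondecreasing, $\mathbb E[\ell'(U)\mathbf 1_B]\ge\int_0^{P(B)}\ell'=\ell(P(B))$. Thus canonical weights are admissible, with mean $\ell(1)$. The convex bound is Jensen's inequality.

For every admissible $a$,
$$\mathbb E[ah]=\int_0^1\mathbb E[a\mathbf 1_{h>y}]\,dy\ge F_\ell(h).$$
Given $h(W)=y$, draw $U$ uniformly between $P(h>y)$ and $P(h\ge y)$. Then $U$ is uniform on $(0,1)$, and $\{h>y\}=\{U<P(h>y)\}$ up to a null set for every $y$. The corresponding canonical weight gives equality. ∎

**Proof of Lemma A.2.** The first claim follows from (1) and the identity
$$\mathbb E(1-ta)_+=\sup_B\{P(B)-t\,\mathbb E[a\mathbf 1_B]\}.$$
For the second, let $a_j$ be the density of the absolutely continuous part of $Q_j$ with respect to $P_j$. The weight $(\ell_i^T)'$ is admissible for the uniform distribution. Therefore
$$\mathbb E\big(1-t(\ell_i^T)'(U)\big)_+\le\mathbb E(1-ta_1)_+\quad\text{for all }t\ge0,$$
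and likewise for the other stage. Conditioning on one factor at a time gives $\mathbb E(1-tL_i)_+\le\mathbb E(1-ta_1a_2)_+$. ∎

**Proof of Lemma A.3.** Convexity and $\ell\le1$ give $\ell'(p)\le\min\{K,1/(1-p)\}\le\sqrt{K/(1-p)}$. Let $G$ and $G_n$ be the true and empirical distribution functions of $h$, and put $Y_y=(\sqrt{G(y)}-\sqrt{G_n(y)})_+$. Integrating the bound on $\ell'$ gives
$$F_{\ell,n}(h)-F_\ell(h)\le2\sqrt K\,\bar Y,\qquad\bar Y=\int_0^1Y_y\,dy.$$
Chernoff's bound and $\mathrm{KL}(\mathrm{Ber}(s)\|\mathrm{Ber}(t))\ge(\sqrt s-\sqrt t)^2$ imply Okamoto's inequality $\Pr[nY_y^2>r]\le e^{-r}$. By Markov's and Jensen's inequalities,
$$\Pr[n\bar Y^2>q]\le\mathbb E(n\bar Y^2-q+1)_+\le\int_0^1\mathbb E(nY_y^2-q+1)_+\,dy\le e^{1-q}.\qquad∎$$

**Proof of Lemma A.4.** Since $\|h_b-h_{b'}\|_\infty\le\|b-b'\|_1$, we may restrict to a countable dense set of weights.

*Step 1: Covering.* Fix points $w_1,\dots,w_k$ and $r>0$. We claim that the vectors $(h_b(w_j))_{j\le k}$ have a sup-norm $r$-cover of size at most $(2k+1)^{D/r^2}$.

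Replacing $b$ by $b+1-\omega$ translates all these vectors by the same amount. We may thus assume that $Q=bP_I$ is a probability measure with $\mathrm{KL}(Q\|P_I)\le D$. Write $\psi_j=\psi(w_j,\cdot)$ and start from $\nu=P_I$. While some $j$ and sign $\varsigma$ satisfy $\varsigma(\mathbb E_Q\psi_j-\mathbb E_\nu\psi_j)>r$, multiply $\nu$ by $e^{4r\varsigma\psi_j}$ and renormalize.

By Hoeffding's lemma, each step lowers $\mathrm{KL}(Q\|\nu)$ by
$$4r\varsigma\,\mathbb E_Q\psi_j-\log\mathbb E_\nu e^{4r\varsigma\psi_j}\ge4r^2-2r^2=2r^2.$$
So the process stops within $D/(2r^2)$ steps. The final $\nu$ matches all $k$ expectations up to $r$ and is determined by the sequence of pairs $(j,\varsigma)$. Counting these sequences proves the claim.

*Step 2: Doubling the sample.* For $s\in(0,1]$, let $F_s$ be the Choquet integral of the curve $(p-1+s)_+$. It has the standard variational form of conditional value-at-risk:
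$$F_s(h)=\int_0^1(s-P(h\le y))_+\,dy=\max_{t\in[0,1]}\{st-\mathbb E(t-h)_+\}.$$
Identify $h$ with its vector of values on $2n$ samples. The maximum defining $F_{s,2n}(h)$ is attained at the $\lceil2sn\rceil$-th smallest entry $t(h)$. Put $y_j(h)=(t(h)-h_j)_+$. Using the same $t(h)$ in $F_{s,n}(h)$ gives
$$F_{s,2n}(h)-F_{s,n}(h)\le\frac1{2n}\sum_{j=1}^n\big(y_j(h)-y_{n+j}(h)\big).\tag{9}$$
Swapping samples $j$ and $n+j$ changes neither $t(h)$ nor the law of the sample. We may therefore multiply the summands by independent random signs without changing the law of the supremum over $h$.

*Step 3: Chaining.* The map $h\mapsto y(h)$ is defined on all of $\mathbb R^{2n}$. It is $2$-Lipschitz in the sup norm, and each of its values has at most $2sn$ nonzero entries. Consequently,
$$\|y(h)-y(h')\|_2\le4\sqrt{sn}\,\|h-h'\|_\infty,\qquad\|y(h)-y(h')\|_1\le8sn\,\|h-h'\|_\infty.$$

Condition on the samples. Let $h^{(0)}=0$. For $1\le k\le k_*=\lceil\log_2(2n)\rceil$, let $h^{(k)}$ be a nearest point to $h$ in the $2^{-k}$-cover from Step 1. The increments $y(h^{(k)})-y(h^{(k-1)})$ have Euclidean norm $\lesssim2^{-k}\sqrt{sn}$. The logarithm of their number is $\lesssim4^kD\log(2n)$.

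The maximum absolute value of $M$ Rademacher sums with coefficient norms at most $r$ has $L^q$ norm $\lesssim r\sqrt{\log M+q}$. So each level contributes $\lesssim\sqrt{sn(D+q)\log(2n)}$ to the signed sum. The remainder after level $k_*$ is at most $4s$. Summing over the levels in (9) gives
$$\Big\|\sup_b\big(F_{s,2n}(h_b)-F_{s,n}(h_b)\big)_+\Big\|_{L^q}\lesssim\sqrt{s(D+q)\log^3(2n)/n}.\tag{10}$$

*Step 4: General curves.* Sum (10) over the sample sizes $n,2n,4n,\dots$. The series is bounded by a constant times its first term. By the Glivenko–Cantelli theorem, $F_{s,2^jn}(h_b)\to F_s(h_b)$ almost surely for each of the countably many $b$. Hence (10) also holds with $F_s$ in place of $F_{s,2n}$.

By convexity, $\ell(p)=\int(p-1+s)_+\,\nu(ds)$ for a measure $\nu$ on $(0,1]$ with total mass at most $K$ and $\int s\,d\nu=\ell(1)\le1$. Thus $F_\ell=\int F_s\,d\nu$, and Cauchy–Schwarz gives $\int\sqrt s\,d\nu\le\sqrt K$. Minkowski's inequality now gives the claimed bound in $L^q$. Markov's inequality at $e$ times this bound completes the proof. ∎

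**Proof of Lemma A.5.** Let $\gamma=\mathcal N(0,I_d)$, $\hat x=x/\|x\|$, and
$$\mathcal E(x,y)=\operatorname{sign}\langle x,y\rangle-\lambda_d\langle x,y\rangle.$$
We first bound $\mathcal E$ as an integral operator on $L^2(\gamma)$.

The sign kernel depends only on directions. By the Funk–Hecke formula for the hemispherical transform [24, Section 3.4], it annihilates spherical harmonics of even degree. On degree $2j+1$ it has eigenvalue
$$(-1)^j\lambda_d\prod_{k=1}^j\frac{2k-1}{d+2k-1}.$$
It is therefore within $\lambda_d/(d+1)$ in operator norm of its degree-one part $\lambda_d\,d\,\langle\hat x,\hat y\rangle$.

The maps $J_0:e\mapsto\langle e,x\rangle$ and $J_1:e\mapsto\sqrt d\,\langle e,\hat x\rangle$ are isometries from $\mathbb R^d$ into $L^2(\gamma)$. They satisfy
$$\|J_0-J_1\|^2=\mathbb E_\gamma(\|x\|-\sqrt d)^2/d\le2/d.$$
The kernels $\langle x,y\rangle$ and $d\langle\hat x,\hat y\rangle$ represent $J_0J_0^*$ and $J_1J_1^*$. Since $\lambda_d\le d^{-1/2}$,
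$$\|\mathcal E\|_{\rm op}\le\lambda_d\Big(\frac1{d+1}+2\sqrt{2/d}\Big)\le\frac4d.$$

It remains to shift the means. Let $f_u,f_v$ be the densities of $A,B$ with respect to $\gamma$, and let
$$\Omega=\{f_u(A)\le d^{1/4},\ f_v(B)\le d^{1/4}\}.$$
The function $af_u\mathbf 1\{f_u\le d^{1/4}\}$ has $L^2(\gamma)$ norm at most $d^{1/8}\|a\|_2$, and likewise for $b$. Thus
$$|\mathbb E[ab\,\mathcal E\,\mathbf 1_\Omega]|\le4d^{-3/4}\|a\|_2\|b\|_2.$$

The twelfth moments of $f_u(A)$ and $f_v(B)$ are finite and do not depend on $d$, so $\Pr[\Omega^c]=O(d^{-3})$. Also $\|\mathcal E(A,B)\|_4=O(1)$. By Hölder's inequality, the contribution of $\Omega^c$ is at most
$$\|a\|_2\|b\|_2\,\|\mathcal E(A,B)\|_4\,\Pr[\Omega^c]^{1/4}=O(d^{-3/4})\|a\|_2\|b\|_2.\qquad∎$$
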